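\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\Ju}{\overline{J}}

\begin{document}
\title{Distributionally robust goal-reaching with partial dependence uncertainty and a random goal}
\author{Claude}
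\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi, Xu and Zhuang showed that a digital option maximizes the worst-case probability of reaching a constant goal when nothing is known about the dependence between a complete market and a background risk. We study the case where the risk depends on the market only through a given $\sigma$-field, its exposure. The pricing kernel is integrable. The goal may be any claim of finite price that is measurable with respect to the exposure. The law of the risk ranges over a convex, weakly compact set, which allows for several risks.

If the market contains a uniform random variable independent of the exposure, we prove that a saddle point exists and obtain it from two convex programs. If, in addition, the law is known and the pricing kernel is measurable with respect to the exposure, a lottery over two digital options is optimal. The value is then the concave envelope, in initial wealth, of the value under complete uncertainty. For complete uncertainty and a known law, we show that this envelope is the min--max value, give a least favourable dependence explicitly, and bound the minimax gap by the sharp constant $1/4$.

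\bigskip
\noindent{\bf Keywords:} Background risk; Concave envelope; Goal-reaching; Partial dependence uncertainty; Saddle point
\end{abstract}

\section{Introduction}

A fund that must meet a liability or match an index is judged by whether it succeeds. This leads to the problem of maximizing the probability of reaching a goal. In a complete market with a constant goal the solution is a digital option \citep{Kulldorff,Browne,HeZhou}. With a traded goal the problem is that of quantile hedging \citep{FL}.

Investors also bear risks that they cannot trade, and data on how these move with the market are scarce. \citet{CXZ} therefore fixed the law of a background risk and evaluated each payoff under the worst possible dependence. Their Theorem 2.2 states that a digital option remains optimal when the goal is constant, the law is continuous and the pricing kernel is atomless. They proposed random goals and partial dependence uncertainty as topics for further work.

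Related models have been solved for mean--variance preferences \citep{HouXu} and for concave utility \citep{LXZ,ChenXu}, also with an uncertain marginal law \citep{GLM}. In insurance, \citet{Fadina} treat several insurable risks, and \citet{FanXu} combine concave utility with a contaminated reference dependence. We know of no work that extends the goal-reaching portfolio theorem to partial dependence information, or that decides when its solution belongs to a saddle point.

In this paper the investor knows which part of the market can affect the background risk, but does not know how. For example, the risk may be tied to one sector, or to prices on a few reporting dates. Formally, it is conditionally independent of the market given a $\sigma$-field $\cG$. This reverses the information in the factor models of \citet{BRVW}, where the joint law with the factor is known and conditional independence is dropped. The model of \citet{CXZ} is the case in which $\cG$ is the whole market $\cF_T$. Under the standing Assumption \ref{as:standing}, we obtain three groups of results.
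\begin{enumerate}[label=(\alph*)]
\item For every $\cG$, a convex program gives the min--max value. If the market contains a uniform variable independent of $\cG$, there is a saddle point, and we identify the form of its payoff (Theorem \ref{thm:main}). Digital options need not be optimal (Corollary \ref{cor:shape}).
\item If the pricing kernel is $\cG$-measurable, the min--max value and a least favourable dependence are explicit. With a known law and the uniform variable of (a), a lottery over two digital options is optimal (Theorem \ref{thm:explicit}).
\item For $\cG=\cF_T$ and a known law, we extend the theorem of \citet{CXZ} to traded goals and remove both continuity assumptions. Its solution belongs to a saddle point exactly when the value function touches its concave envelope at the initial wealth. The minimax gap is at most $1/4$, and this is sharp (Theorem \ref{thm:full}).
\end{enumerate}

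Several ingredients are borrowed. The cyclic shift of ranks goes back to the bounds of \citet{Makarov} and \citet{R82}, and the uniform randomization of log-optimal wealth to \citet{BC}. Our explicit least favourable risk composes these two constructions. Arranging a payoff against the conditional rank of the pricing kernel follows \citet{BMRV}. We remove randomization as in \citet{DWW}. It is known that randomization can help in robust problems \citep{DKW}, and that concave envelopes arise in non-concave utility maximization \citep{Reichlin}.

Section \ref{sec:general} formulates and solves the general problem. Section \ref{sec:explicit} contains the explicit solutions and examples, and Section \ref{sec:conclusion} concludes. The appendix states the classical results we use and proves the duality lemma.

\subsubsection*{Notation}
We work on a probability space $(\Omega,\mathbb F,\Pb)$. ``Uniform'' means uniformly distributed on $(0,1)$. For a law $\mu$ on $[-\infty,\infty]$, set $F_\mu(y)=\mu([-\infty,y])$, $S_\mu=1-F_\mu$ and
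\[F_\mu^{-1}(t)=\inf\{y\in[-\infty,\infty]:F_\mu(y)\ge t\},\qquad t\le1 .\]
Thus $F_\mu^{-1}(t)=-\infty$ for $t\le0$, and $F_\mu^{-1}(t)\le y$ if and only if $t\le F_\mu(y)$. A random variable in a subscript stands for its law. We write $a_+=\max\{a,0\}$, denote the fractional part of $a$ by $\langle a\rangle\in[0,1)$, and put $0\cdot\infty=0$.

\section{Portfolio selection}\label{sec:general}

This section introduces the exposure of the background risk and reduces the robust problem to a pair of convex programs.

\subsection{Model setting}
The market is described by an atomless $\sigma$-field $\cF_T\subset\mathbb F$ and an $\cF_T$-measurable pricing kernel $\rho>0$. With initial wealth $x_0>0$, the available payoffs are
\[\cX=\{X\ge0:\ X\text{ is $\cF_T$-measurable},\ \E[\rho X]\le x_0\}.\]
The leading example is a complete Brownian market, where each such payoff can be replicated \citep{KS}. Fix a $\sigma$-field $\cG\subset\cF_T$, called the \emph{exposure}, a goal $\xi$, and a set $\cM$ of laws on $\R$. The next assumption holds throughout.

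\begin{assmp}\label{as:standing}
The goal $\xi$ is real-valued and $\cG$-measurable, and $\E[\rho(1+\xi_+)]<\infty$. The set $\cM$ is nonempty, convex and weakly compact. There is a uniform variable independent of $\cF_T$.
\end{assmp}

The last condition supplies a sequence of independent uniform variables that is independent of $\cF_T$. We call them \emph{external}.

Let $\cY_\cG$ be the set of random variables $Y$ that have law in $\cM$ and are conditionally independent of $\cF_T$ given $\cG$. The robust problem and its min--max counterpart are
\begin{equation}\label{problem}
\Jl_\cG=\sup_{X\in\cX}\inf_{Y\in\cY_\cG}\Pb(X-Y\ge\xi),\qquad
\Ju_\cG=\inf_{Y\in\cY_\cG}\sup_{X\in\cX}\Pb(X-Y\ge\xi).
\end{equation}
A payoff is \emph{optimal} if it attains $\Jl_\cG$, and a risk is \emph{least favourable} if it attains $\Ju_\cG$. Such a pair is a saddle point if and only if $\Jl_\cG=\Ju_\cG$.

\begin{remark}
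The laws of sums $Y_1+\dots+Y_n$ with given marginals form an admissible set $\cM$, being a continuous affine image of the set of couplings. The least favourable risks built below can be split into such summands with one more external variable. So the model covers several background risks, one of which may be an untraded part of the goal.
\end{remark}

The following assumption is used only where stated.

\begin{assmp}\label{as:noise}
There is an $\cF_T$-measurable uniform variable $U_0$ independent of $\cG$.
\end{assmp}

In a Brownian market it holds if $\cG$ is trivial, if $\cG=\cF_\tau$ with $\tau<T$, or if $\cG$ is generated by a proper subset of the Brownian components. It also holds if $\cG$ is generated by the Brownian motion at finitely many dates, since a Brownian bridge is then independent of $\cG$.

\subsection{Optimal solutions}
Let $q(u)=q(\omega,u)$ be the conditional quantile function of $\rho$ given $\cG$, and put
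\[\varphi(s)=\int_0^{s_+}q(u)\dd u,\qquad s\le1 .\]
The first program is over laws $\nu$ on $[-\infty,\infty]$ and $\cG$-measurable $\delta$ with values in $[0,1]$:
\begin{equation}\label{primal}
\begin{aligned}
\min_{\nu,\delta}\quad&B(\nu,\delta):=\sup_{\mu\in\cM}\int S_\mu\dd\nu+\E[\delta]\\
\text{s.t.}\quad&C(\nu,\delta):=\E\int_{-\xi}^\infty\varphi\big(S_\nu(y)-\delta\big)\dd y\le x_0 .
\end{aligned}
\end{equation}
Let $\mathcal D$ be the set of $\cG\otimes\mathcal B(\R)$-measurable functions $f\ge0$ that are $\Pb\otimes\mathrm dy$-integrable and vanish for $y\le-\xi$. The second program is over $\lambda\ge0$, $\mu\in\cM$ and $f\in\mathcal D$:
\begin{equation}\label{dual}
\begin{aligned}
\max_{\lambda,\mu,f}\quad&D(\lambda,f):=\E\int_\R\min\{f(y),\lambda\rho\}\dd y-\lambda x_0\\
\text{s.t.}\quad&\int_\R f(y)\dd y\le1\ \text{a.s.},\qquad
T_f(z):=\E\int_z^\infty f(y)\dd y\le S_\mu(z)\quad(z\in\R).
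\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dual}
Problems \eqref{primal} and \eqref{dual} have optimal solutions $(\nu^*,\delta^*)$ and $(\lambda^*,\mu^*,f^*)$, and they have a common value $\beta_\cG\in[0,1]$.
\end{lemma}

The proof and the optimality conditions are in Appendix \ref{app:dual}. We now turn these solutions into a risk and a payoff.

Given a feasible $(\lambda,\mu,f)$, use an external variable to sample $Y_0$ with conditional density $f$ given $\cF_T$, placing the remaining mass at $-\infty$. Then $S_{Y_0}=T_f\le S_\mu$. Let $W$ be the distributional transform of $Y_0$ (Appendix \ref{app:tools}), formed with a second external variable. Then
\begin{equation}\label{lift}
Y:=F_\mu^{-1}(W)\ge F_{Y_0}^{-1}(W)=Y_0 .
\end{equation}
This $Y$ has law $\mu$ and depends only on $\cG$ and external variables, so $Y\in\cY_\cG$. Let $Y^*$ be the risk obtained from $(\lambda^*,\mu^*,f^*)$.

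Under Assumption \ref{as:noise}, let $\Pi$ be the conditional law of $(\rho,U_0)$ given $\cG$, and define $U$ by
\[1-U=\Pi\big(\{(r,u):\ r<\rho,\ \text{or } r=\rho\text{ and }u\le U_0\}\big).\]
The second marginal of $\Pi$ has no atoms, so the rank of $U_0$ within each conditional atom of $\rho$ is uniform. Conditionally on $\cG$, the variable $1-U$ is therefore a distributional transform of $\rho$. Hence $U$ is $\cF_T$-measurable, uniform and independent of $\cG$, and $\rho=q(1-U)$ a.s.

\begin{thm}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item For every exposure $\cG$, we have $\Ju_\cG=1-\beta_\cG$, and $Y^*$ is least favourable.
\item Under Assumption \ref{as:noise}, also $\Jl_\cG=1-\beta_\cG$, the payoff
\begin{equation}\label{Xstar}
X^*=\big(\xi+F_{\nu^*}^{-1}(U-\delta^*)\big)_+
\end{equation}
is optimal, and $(X^*,Y^*)$ is a saddle point.
\end{enumerate}
\end{thm}

\begin{proof}
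\emph{Step 1.} Let $X\in\cX$. By \eqref{lift},
\begin{equation}\label{chain}
\begin{aligned}
\Pb(X<\xi+Y^*\mid\cF_T)+\lambda^*\rho X
&\ge\int_{X-\xi}^\infty f^*(y)\dd y+\int_{-\xi}^{X-\xi}\lambda^*\rho\dd y\\
&\ge\int_\R\min\{f^*(y),\lambda^*\rho\}\dd y .
\end{aligned}
\end{equation}
Taking expectations gives $\Pb(X<\xi+Y^*)\ge\beta_\cG$. So $\Jl_\cG\le\Ju_\cG\le1-\beta_\cG$.

\emph{Step 2.} Suppose Assumption \ref{as:noise} holds. For $y>-\xi$,
\[X^*-\xi>y\iff U-\delta^*>F_{\nu^*}(y)\iff 1-U<S_{\nu^*}(y)-\delta^* .\]
Since $\rho=q(1-U)$, Fubini's theorem gives $\E[\rho X^*]=C(\nu^*,\delta^*)\le x_0$. In particular $X^*$ is a.s. finite and belongs to $\cX$.

Let $Y\in\cY_\cG$. The variable $U$ is independent of $\cG$ and conditionally independent of $Y$ given $\cG$. It is therefore independent of $\cG\vee\sigma(Y)$. If $X^*<\xi+Y$, then $F_{\nu^*}^{-1}(U-\delta^*)<Y$, and so $U\le\delta^*+F_{\nu^*}(Y-)$. Consequently
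\[\Pb(X^*<\xi+Y)\le\E[\delta^*]+\E[F_{\nu^*}(Y-)]=\E[\delta^*]+\int S_Y\dd\nu^*\le\beta_\cG .\]
Together with Step 1, this proves (ii).

\emph{Step 3.} Let $\cG$ be arbitrary and fix $Y\in\cY_\cG$. Pass to $\Omega\times(0,1)$ with the product measure and the market $\sigma$-field $\cF_T\otimes\mathcal B(0,1)$. Assumption \ref{as:noise} holds there, Problem \eqref{primal} is unchanged, and $Y$ is still admissible. Step 2 gives a payoff whose sections $X_t$ are $\cF_T$-measurable and satisfy
\[\int_0^1\E[\rho X_t]\dd t\le x_0,\qquad\int_0^1\Pb(X_t<\xi+Y)\dd t\le\beta_\cG .\]
By Lemma \ref{lem:two}, both inequalities persist for an average over two points $t_1,t_2$, with weights $w_1,w_2$. By Lyapunov's theorem, some $E\in\cF_T$ carries the fraction $w_1$ of the expectation of each of the four variables $\rho X_{t_j}$ and $\Pb(X_{t_j}<\xi+Y\mid\cF_T)$. Then $X=X_{t_1}\one_E+X_{t_2}\one_{E^c}$ lies in $\cX$ and has $\Pb(X<\xi+Y)\le\beta_\cG$. Together with Step 1, this proves (i).
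\end{proof}

\begin{coro}\label{cor:shape}
Suppose that the conditional law of $\rho$ given $\cG$ is a.s. atomless. Then Assumption \ref{as:noise} holds, and:
\begin{enumerate}[label=(\roman*)]
\item If $\beta_\cG>0$, then \eqref{Xstar} is the only optimal payoff, up to null sets.
\item If $\Pb(\rho<\varepsilon\mid\cG)>0$ a.s. for all $\varepsilon>0$, $\xi$ is bounded below, and every law in $\cM$ is unbounded above, then no bounded payoff is optimal.
\end{enumerate}
\end{coro}

\begin{proof}
The conditional distribution function of $\rho$, evaluated at $\rho$, serves as $U_0$. Let $X$ be optimal. The left side of \eqref{chain} has expectation at most $\beta_\cG+\lambda^*x_0$, which is the expectation of the last term. So both inequalities in \eqref{chain} are a.s. equalities.

(i) Since $\beta_\cG>0$, we have $\lambda^*>0$. Hence $\Pb(f^*(y)=\lambda^*\rho)=0$ for every $y$. The second equality then forces $X=\int_\R\one_{\{f^*(y)>\lambda^*\rho\}}\dd y$ a.s.

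(ii) Suppose $X\le M$ for a constant $M$. Put $p=\Pb(\xi+Y^*>M\mid\cF_T)$. This variable has a $\cG$-measurable version, and $\E[p]>0$. Equality in \eqref{chain} gives $p\le\int\min\{f^*,\lambda^*\rho\}\dd y$. So the event $\{p>\int\min\{f^*,\lambda^*\varepsilon\}\dd y\}$, which lies in $\cG$, is a.s. disjoint from $\{\rho<\varepsilon\}$. It is therefore null. Letting $\varepsilon\downarrow0$ gives $p=0$ a.s., a contradiction.
\end{proof}

\begin{remark}
In \eqref{Xstar} the investor ranks states by how cheap they are given $\cG$, lowers this rank by $\delta^*$, and applies one deterministic quantile function. \citet{CXZ} found that background risk leaves the digital shape of \citet{HeZhou} intact. Corollary \ref{cor:shape}(ii) shows that this conclusion can fail once the uncertainty is only partial.
\end{remark}

\section{Explicit solutions}\label{sec:explicit}

In this section we solve the two programs when $\rho$ is $\cG$-measurable. This includes $\cG=\cF_T$. In the Black--Scholes market it also includes exposure to the terminal prices.

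\subsection{Optimal payoffs with an exposed pricing kernel}
For $\lambda\ge0$ and $\kappa\in[-\infty,\infty]$, put $\psi_\lambda(\kappa)=\E\min\{1,\lambda\rho(\xi+\kappa)_+\}$, and define
\begin{equation}\label{Lambda}
\Lambda(\lambda,\mu)=\min_{\kappa\in[-\infty,\infty]}\big\{S_\mu(\kappa)+\psi_\lambda(\kappa)\big\},\qquad
\hat\beta=\sup_{\lambda\ge0,\ \mu\in\cM}\big\{\Lambda(\lambda,\mu)-\lambda x_0\big\}.
\end{equation}
The minimum exists by lower semicontinuity and lies in $[0,1]$.

\begin{lemma}\label{lem:sandwich}
For every exposure $\cG$, with $\bar\rho=\E[\rho\mid\cG]$,
\[\hat\beta-\E\big[(1-\rho/\bar\rho)_+\big]\le\beta_\cG\le\hat\beta .\]
In particular, $\beta_\cG=\hat\beta$ if $\rho$ is $\cG$-measurable. The supremum defining $\hat\beta$ is attained.
\end{lemma}

\begin{proof}
Let $(\lambda,\mu,f)$ be feasible in \eqref{dual}. Splitting the integral at $\kappa$ gives
$\E\int\min\{f,\lambda\rho\}\dd y\le\psi_\lambda(\kappa)+T_f(\kappa)$. Hence
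\begin{equation}\label{Dbound}
D(\lambda,f)\le\Lambda(\lambda,\mu)-\lambda x_0,
\end{equation}
which proves the upper bound.

For the lower bound it suffices to consider $\lambda>0$, because $\Lambda(0,\mu)=0\le\beta_\cG$. Write $\Lambda=\Lambda(\lambda,\mu)$. Take an external variable $V$ and set $N=V/(\lambda\bar\rho)-\xi$. The function
$F_N(\kappa)=\E\min\{1,\lambda\bar\rho(\xi+\kappa)_+\}$
is continuous, and $F_N\ge\psi_\lambda$ by Jensen's inequality. Truncate the conditional density of $N$ to
\begin{equation}\label{flow}
f(y)=\lambda\bar\rho\,\one_{\{0<\xi+y<1/(\lambda\bar\rho)\}}\,\one_{\{F_N(y)<\Lambda\}} .
\end{equation}
Then $\int f\dd y\le1$ and $T_f=(\Lambda-F_N)_+\le S_\mu$, so $f$ is feasible. Since $\E\int f\dd y=\Lambda$,
\[D(\lambda,f)+\lambda x_0=\E\Big[\min\{1,\rho/\bar\rho\}\int_\R f\dd y\Big]\ge\Lambda-\E\big[(1-\rho/\bar\rho)_+\big].\]
This proves the lower bound. Finally, by \eqref{Dbound}, an optimizer of \eqref{dual} for $\cG=\cF_T$ attains $\hat\beta$.
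\end{proof}

Fix a maximizer $(\hat\lambda,\hat\mu)$ in \eqref{Lambda}, and put $\hat\Lambda=\Lambda(\hat\lambda,\hat\mu)$.

For $\kappa\in[-\infty,\infty]$ and $A\in\cF_T$, we call $X_{\kappa,A}=(\xi+\kappa)_+\one_A$ a \emph{digital option}. For a constant goal this is the usual notion. Set
\[c(\kappa,A)=\E[\rho X_{\kappa,A}],\qquad e_\mu(\kappa,A)=S_\mu(\kappa)+\Pb(A^c).\]
For every $Y$ with law $\mu$,
\begin{equation}\label{union}
\Pb(X_{\kappa,A}<\xi+Y)\le e_\mu(\kappa,A).
\end{equation}
When $\cM=\{\mu\}$, define
\[v(x)=\sup\{1-e_\mu(\kappa,A):\ c(\kappa,A)\le x\},\qquad x\ge0,\]
and let $\hat v$ be the least concave majorant of $v$ on $[0,\infty)$. Both functions are nondecreasing, with values in $[0,1]$.

Suppose that $\rho$ is $\cG$-measurable, so that $\varphi(s)=\rho s_+$. Put $\kappa(t)=F_{\nu^*}^{-1}(t)$ and $A(t)=\{\delta^*<1-t\}\in\cG$. Then $(S_{\nu^*}(y)-\delta^*)_+=\int_0^1\one_{\{\kappa(t)>y\}}\one_{A(t)}\dd t$. By Fubini's theorem, for all $\mu\in\cM$,
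\begin{equation}\label{lottery}
\begin{aligned}
\int_0^1c(\kappa(t),A(t))\dd t&=C(\nu^*,\delta^*)\le x_0,\\
\int_0^1e_\mu(\kappa(t),A(t))\dd t&=\int S_\mu\dd\nu^*+\E[\delta^*]\le\hat\beta .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:envelope}
Let $\rho$ be $\cG$-measurable and $\cM=\{\mu\}$. Then $1-\hat\beta=\hat v(x_0)$. Moreover, there are positive weights with $w_1+w_2=1$ and pairs $(\kappa_j,A_j)$ with $A_j\in\cG$ such that $c_j=c(\kappa_j,A_j)$ and $e_j=e_\mu(\kappa_j,A_j)$ satisfy
\begin{equation}\label{twodig}
c_1\le c_2,\qquad w_1c_1+w_2c_2\le x_0,\qquad w_1e_1+w_2e_2\le\hat\beta .
\end{equation}
Each $\kappa_j$ minimizes $S_\mu+\psi_{\hat\lambda}$, and up to null sets
\begin{equation}\label{NP}
\{\hat\lambda\rho(\xi+\kappa_j)_+<1\}\subset A_j\subset\{\hat\lambda\rho(\xi+\kappa_j)_+\le1\}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:two} applied to \eqref{lottery} gives \eqref{twodig}. Hence
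$\hat v(x_0)\ge w_1v(c_1)+w_2v(c_2)\ge1-\hat\beta$.
Conversely, every pair $(\kappa,A)$ satisfies
\begin{equation}\label{lagr}
e_\mu(\kappa,A)+\hat\lambda c(\kappa,A)\ge S_\mu(\kappa)+\psi_{\hat\lambda}(\kappa)\ge\hat\Lambda .
\end{equation}
So $v(x)\le1-\hat\Lambda+\hat\lambda x$ for all $x$, and therefore $\hat v(x_0)\le1-\hat\beta$. By \eqref{twodig}, $\sum_jw_j(e_j+\hat\lambda c_j)\le\hat\Lambda$. Both pairs thus give equality throughout \eqref{lagr}, which is the last assertion.
\end{proof}

\begin{thm}\label{thm:explicit}
Let $\rho$ be $\cG$-measurable.
\begin{enumerate}[label=(\roman*)]
\item We have $\Ju_\cG=1-\hat\beta$. If $\hat\lambda>0$ and $V$ is external, a least favourable risk is
\begin{equation}\label{Yhat}
\hat Y=F_{\hat\mu}^{-1}\Big(\Big\langle\psi_{\hat\lambda}\Big(\frac{V}{\hat\lambda\rho}-\xi\Big)-\hat\Lambda\Big\rangle\Big).
\end{equation}
If $\hat\lambda=0$, then $\Ju_\cG=1$ and every admissible risk is least favourable.
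\item Under Assumption \ref{as:noise}, $\Jl_\cG=1-\hat\beta$, and the following lottery over digital options is optimal:
\[\big(\xi+F_{\nu^*}^{-1}(U_0)\big)_+\one_{\{\delta^*<1-U_0\}}.\]
\item Under Assumption \ref{as:noise} and with $\cM=\{\mu\}$, we have $\Jl_\cG=\hat v(x_0)$, and an optimal payoff is
\[X_{\kappa_1,A_1}\one_{\{U_0\le w_1\}}+X_{\kappa_2,A_2}\one_{\{U_0>w_1\}} .\]
\end{enumerate}
\end{thm}

\begin{proof}
The values follow from Theorem \ref{thm:main} and Lemmas \ref{lem:sandwich} and \ref{lem:envelope}. If $\hat\lambda=0$, then $\hat\beta=0$.

Let $\hat\lambda>0$, and use \eqref{flow} with $(\hat\lambda,\hat\mu)$ and $\bar\rho=\rho$. This $f$ is optimal in \eqref{dual}. Here $F_N=\psi_{\hat\lambda}$, so $W=\psi_{\hat\lambda}(N)$ is uniform and $\hat Y\in\cY_\cG$. Since $F_{\hat\mu}\le1-\hat\Lambda+F_N$, on $\{W<\hat\Lambda\}$ we have
\[\hat Y=F_{\hat\mu}^{-1}(W+1-\hat\Lambda)\ge F_N^{-1}(W)=N\quad\text{a.s.}\]
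The variable equal to $N$ on this event and to $-\infty$ elsewhere has conditional density $f$. So \eqref{chain} holds with $(\hat\lambda,f,\hat Y)$ in place of $(\lambda^*,f^*,Y^*)$. This proves (i).

For each $Y\in\cY_\cG$, the variable $U_0$ is independent of $\cG\vee\sigma(Y)$. Condition on $U_0$ and apply \eqref{union}. By \eqref{lottery} in case (ii) and \eqref{twodig} in case (iii), the payoff costs at most $x_0$ and misses the goal with probability at most $\hat\beta$.
\end{proof}

\begin{remark}
The variable $V/\rho$ is, up to scale, the randomized log-optimal wealth of \citet{BC}. Formula \eqref{Yhat} applies the cyclic shift to this variable, net of the goal. In \citet{CXZ} the shift is applied to the investor's own payoff, so the worst case changes with the payoff. The single risk $\hat Y$ holds every payoff to at most $1-\hat\beta$.
\end{remark}

\subsection{Optimal payoffs with complete dependence uncertainty}
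Assumption \ref{as:noise} fails for $\cG=\cF_T$, and the two values in \eqref{problem} can then differ.

\begin{thm}\label{thm:full}
Let $\cG=\cF_T$ and $\cM=\{\mu\}$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Jl_\cG=v(x_0)$. Some digital option $X_{\kappa,A}$ is optimal, with
$\{H<h\}\subset A\subset\{H\le h\}$ for $H=\rho(\xi+\kappa)_+$ and some $h\in[0,\infty]$.
\item We have $\Ju_\cG=\hat v(x_0)$. A saddle point exists if and only if $v(x_0)=\hat v(x_0)$. In that case the option in (i) is optimal against every set of risks with law $\mu$ that contains a least favourable one.
\item We have $\hat v(x_0)-v(x_0)\le1/4$. No smaller constant is valid, even in the Black--Scholes market with a constant goal and a continuous law.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{union}, $\Jl_\cG\ge v(x_0)$. Conversely, let $X\in\cX$, $Z=X-\xi$ and
\[a=\inf_{\kappa\in\R}\{S_\mu(\kappa)+\Pb(Z<\kappa)\}\le1 .\]
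Since $X_{\kappa,\{Z\ge\kappa\}}\le X$, we have $a\ge1-v(x_0)$. Let $W$ be a distributional transform of $Z$. For $0<b<a$, the risk $Y=F_\mu^{-1}(\langle W-b\rangle)$ has law $\mu$. On $\{W<b\}$,
\[\langle W-b\rangle=W+1-b>F_Z(Z-)+1-a\ge F_\mu(Z),\]
so $Y>Z$. Thus $\sup_Y\Pb(X<\xi+Y)\ge a$, and $\Jl_\cG\le v(x_0)$.

For attainment, take a maximizing sequence $(\kappa^n,A^n)$ for $v(x_0)$. Along a subsequence, $\kappa^n\to\kappa\in[-\infty,\infty]$ and $\one_{A^n}\to\phi$ weakly in $L^2(\cF_T)$. As the indicators are bounded, $\E[g\one_{A^n}]\to\E[g\phi]$ for all integrable $g$. Hence $\E[\rho(\xi+k)_+\phi]\le x_0$ for every real $k<\kappa$. It follows that $\E[H\phi]\le x_0$, trivially if $\kappa=-\infty$ and by monotone convergence otherwise. Lower semicontinuity of $S_\mu$ gives $S_\mu(\kappa)+1-\E[\phi]\le1-v(x_0)$.

Since $\cF_T$ is atomless, there is an event $A$ of the stated form with $\Pb(A)=\E[\phi]$. It selects the smallest values of $H$, so $\E[H\one_A]\le\E[H\phi]$. Thus $(\kappa,A)$ attains $v(x_0)$.

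(ii) The value follows from Theorem \ref{thm:explicit}(i) and Lemma \ref{lem:envelope}. Both outer extrema in \eqref{problem} are attained, which gives the criterion. When it holds, the option guarantees $v(x_0)$ against all risks, and no payoff does better against a least favourable one.

(iii) By \eqref{twodig}, $c_1\le x_0$ and $w_2c_2\le x_0$. The first inequality gives $1-v(x_0)\le e_1$. By Lyapunov's theorem there is $E\in\cF_T$ with $\Pb(E)=w_2$ and $c(\kappa_2,A_2\cap E)=w_2c_2$. This gives $1-v(x_0)\le e_2+w_1$. Averaging the two bounds with weights $w_1,w_2$ yields
\[1-v(x_0)\le\hat\beta+w_1w_2\le1-\hat v(x_0)+\tfrac14 .\]
Sharpness is shown in Section \ref{sec:sharp}.
\end{proof}

\begin{remark}
For a constant goal and an atomless $\rho$, optimizing over $A$ and $\kappa$ with $\Pb(A^c)=r$ fixed gives
\[v(x_0)=\sup_{0\le r<1}\Big\{F_\mu\Big(\frac{x_0}{\int_0^{1-r}F_\rho^{-1}(s)\dd s}-\xi\Big)-r\Big\}.\]
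So for an integrable pricing kernel, part (i) contains Theorem 2.2 of \citet{CXZ}. Parts (ii) and (iii) add to that theorem within its own model.
\end{remark}

\subsection{Examples}
Consider the Black--Scholes market with zero interest rate and constant market price of risk $\theta\ne0$. Then $\log\rho$ is normal with mean $-\sigma^2/2$ and standard deviation $\sigma=|\theta|\sqrt T$. Let $\xi$ be constant, let $\cM=\{\mu\}$, and let $\Phi$ be the standard normal distribution function.

\subsubsection{Sharpness of the gap}\label{sec:sharp}
Let $\xi+Y$ be uniformly distributed on $[-\sigma,0]\cup[1,1+\sigma]$. Let $x_0=\Phi(-\sigma)$, the price of the cheapest event of probability $1/2$. If $\xi+\kappa\le1$, then $S_\mu(\kappa)\ge1/2$. If $\xi+\kappa>1$, the budget forces $\Pb(A)\le1/2$. Hence $v(x_0)\le1/2$. On the other hand, $v(0)=1/2$ and $v(1+\sigma)=1$. Therefore
\[\hat v(x_0)-v(x_0)\ge\frac{\Phi(-\sigma)}{2(1+\sigma)}\longrightarrow\frac14\qquad(\sigma\downarrow0).\]
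For small $\sigma$, knowing that the risk depends on the market only through terminal prices thus raises the guaranteed probability from $1/2$ to nearly $3/4$.

\subsubsection{A class with no gap}
\begin{prop}
In the market above, suppose that $\xi+Y>0$ and that $\log(\xi+Y)$ has a density $p$ such that $p(t)e^{t^2/(2s^2)}$ is log-concave for some $0<s<\sigma$. Then $v(x_0)=\hat v(x_0)$ for every $x_0>0$. This applies when $\xi+Y$ is lognormal with log-variance below $\sigma^2$.
\end{prop}

\begin{proof}
Use Lemma \ref{lem:envelope} with $\cG=\cF_T$. If $\hat\lambda=0$, then $e_1=0$ and $c_1\le x_0$, so $v(x_0)=1$.

Let $\hat\lambda>0$. The density $n$ of $\log(V/(\hat\lambda\rho))$ is a mixture of normal densities with variance $\sigma^2$. So $n(t)e^{t^2/(2\sigma^2)}$ is a mixture of exponential functions, and is log-convex. Hence $\log(p/n)$ is strongly concave on the interval where $p>0$. As both densities integrate to one, $\{p>n\}$ is a bounded interval with nonempty interior, and $p<n$ outside its closure.

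The function $G(t)=\int_{-\infty}^t(p-n)$ vanishes at $\pm\infty$. It therefore has a unique maximizer, the right endpoint of this interval, and its maximum is positive. Now $S_\mu(\kappa)+\psi_{\hat\lambda}(\kappa)$ equals $1-G(\log(\xi+\kappa))$ for $-\xi<\kappa<\infty$, and equals $1$ otherwise. So $\kappa_1=\kappa_2$. Since $\rho$ is atomless, \eqref{NP} gives $A_1=A_2$ a.s. Then \eqref{twodig} yields $v(x_0)\ge1-\hat\beta=\hat v(x_0)$.
\end{proof}

\subsubsection{Exposure up to an earlier date}
Let $\cG=\cF_\tau$ with $\tau<T$. Theorem \ref{thm:main} and Lemmas \ref{lem:sandwich} and \ref{lem:envelope} give
\[0\le\Jl_{\cF_\tau}-\hat v(x_0)\le2\Phi\big(\tfrac12|\theta|\sqrt{T-\tau}\big)-1 .\]
As $\tau\uparrow T$, the robust value tends to $\hat v(x_0)$, whereas it equals $v(x_0)$ at $\tau=T$. If $\mu$ is unbounded above, Corollary \ref{cor:shape} shows that no digital option is optimal for any $\tau<T$.

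\section{Conclusion}\label{sec:conclusion}
We have solved the robust goal-reaching portfolio problem when the background risk is exposed to a known part of the market, the goal is measurable with respect to that part, and some uniform market variable is independent of it. For complete uncertainty and a known law, we have found both the max--min and the min--max value, and the sharp bound on their difference.

When Assumption \ref{as:noise} fails, we obtain the max--min value only in the setting of Theorem \ref{thm:full}. In particular, for several risks under complete uncertainty we determine only the min--max value. We have not treated other kinds of partial information, such as correlation bounds, or the reinsurance problem of \citet{CXZ}.

\section*{Appendix}
\appendix

\section{Technical results}\label{app:tools}
We use four classical facts.
\begin{itemize}
\item \emph{Distributional transform} \citep{R09}. If $V$ is uniform and independent of $Z$, then $W=F_Z(Z-)+V\,(F_Z(Z)-F_Z(Z-))$ is uniform, and $Z=F_Z^{-1}(W)$ a.s.
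\item \emph{Lyapunov's theorem.} Given finitely many integrable variables $g_i$ on an atomless probability space and $w\in[0,1]$, there is an event $E$ with $\E[g_i\one_E]=w\E[g_i]$ for all $i$.
\item \emph{Minimax theorem} \citep{Fan}. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $K'$ be convex. If $L:K\times K'\to\R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_{K'}L=\sup_{K'}\min_KL$.
\item \emph{Convex combinations} \citep[Lemma A1.1]{DS}. For nonnegative measurable $f_n$ on a probability space, there are finite convex combinations $g_n$ of $f_n,f_{n+1},\dots$ that converge a.e. in $[0,\infty]$. Passing to an equivalent probability extends this to $\sigma$-finite spaces.
\end{itemize}

\begin{lemma}\label{lem:two}
Let $c,e$ be integrable functions on $(0,1)$. There are points $t_1,t_2$, possibly equal, and positive weights with $w_1+w_2=1$, such that $\sum_jw_jc(t_j)\le\int_0^1c$ and $\sum_jw_je(t_j)\le\int_0^1e$.
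\end{lemma}

\begin{proof}
The mean of an integrable vector in $\R^2$ lies in the convex hull of its finite values. So $(\int c,\int e)$ is a mixture of finitely many points $(c(t),e(t))$. Among mixtures of these points with the same first coordinate, minimize the second. This linear program has two equality constraints, so it has a solution with at most two nonzero weights.
\end{proof}

\section{Duality of the two programs}\label{app:dual}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $K$ be the set of all pairs $(\nu,\delta)$, without the budget constraint. It is convex, and compact for weak convergence of laws and the weak$^*$ topology of $L^\infty(\cG)$. Let $K'=[0,\infty)\times\cM\times\mathcal D$. On $K\times K'$ define
\begin{equation}\label{L}
L=D(\lambda,f)+\int(S_\mu-T_f)\dd\nu+\E\Big[\delta\Big(1-\int_\R f\dd y\Big)\Big].
\end{equation}
This function is finite, concave on $K'$ and affine on $K$. It is lower semicontinuous on $K$, because $S_\mu$ is lower semicontinuous and $T_f$ is continuous on $[-\infty,\infty]$. The minimax theorem applies, and we compute its two sides.

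\emph{Step 1: the supremum over $K'$.} Put $s=S_\nu(y)-\delta$. By Fubini's theorem and conditioning on $\cG$,
\[L=\int S_\mu\dd\nu+\E[\delta]-\lambda x_0+\E\int_{-\xi}^\infty\ell\dd y,\qquad
\ell=\int_0^1\min\{f,\lambda q(u)\}\dd u-(1-s)f .\]
If $s\le0$, then $\ell\le0$. If $s>0$, then
\[\ell=\int_0^s\min\{f,\lambda q(u)\}\dd u-\int_s^1(f-\lambda q(u))_+\dd u .\]
In both cases $\ell\le\lambda\varphi(s)$. Now take $f=\min\{k,\lambda q(s)\}$ on $\{s>0,\ y>-\xi,\ |y|\le k\}$ and $f=0$ elsewhere. On that set $\ell=\int_0^s\min\{k,\lambda q(u)\}\dd u$, and off it $\ell=0$. Letting $k\to\infty$, monotone convergence gives
\[\sup_{\mu,f}L=B(\nu,\delta)+\lambda\big(C(\nu,\delta)-x_0\big).\]
So $\sup_{K'}L$ equals $B$ if $C\le x_0$, and is infinite otherwise. The pair with $\delta=0$ and $\nu$ concentrated at $-\infty$ has $C=0$ and $B=1$. Hence Problem \eqref{primal} has an optimal solution, and its value is $\min_K\sup_{K'}L\in[0,1]$.

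\emph{Step 2: the minimum over $K$.} From \eqref{L}, $\min_KL=D(\lambda,f)-\eta_1-\eta_2$, where
\[\eta_1=\E\Big[\Big(\int_\R f\dd y-1\Big)_+\Big],\qquad\eta_2=\sup_{z\in[-\infty,\infty]}\{T_f(z)-S_\mu(z)\}\ge0 .\]
Both penalties vanish at feasible points of \eqref{dual}. In general, set $f'=f/\max\{1,\int f\dd y\}$. This removes mass $\eta_1$. By continuity of $T_{f'}$, choose $z_0\in[-\infty,\infty]$ with $T_{f'}(z_0)=\min\{\eta_2,T_{f'}(-\infty)\}$, and set $f''=f'\one_{\{y\le z_0\}}$. This removes mass at most $\eta_2$, and
\[T_{f''}=(T_{f'}-\eta_2)_+\le S_\mu .\]
So $(\lambda,\mu,f'')$ is feasible. Since $\min\{\cdot,\lambda\rho\}$ is $1$-Lipschitz, $D(\lambda,f'')\ge D(\lambda,f)-\eta_1-\eta_2$. Hence $\sup_{K'}\min_KL$ is the value of \eqref{dual}, and the two programs have the same value.

\emph{Step 3: attainment in \eqref{dual}.} Take a maximizing sequence $(\lambda_n,\mu_n,f_n)$ of feasible points. Since $D(\lambda_n,f_n)\le1-\lambda_nx_0$, the $\lambda_n$ are bounded by some $\bar\lambda$. Along a subsequence, $\lambda_n\to\lambda$ and $\mu_n\to\mu\in\cM$ weakly. Replacing the triples by forward convex combinations, we may also assume that $f_n\to f$ a.e. This preserves feasibility and the two limits, and by concavity the sequence is still maximizing.

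Fatou's lemma gives $\int f\dd y\le1$ a.s., and $T_f(z)\le S_\mu(z)$ at continuity points of $S_\mu$. By right continuity the latter holds for all $z$. So the limit is feasible.

On $\{-\xi<y\le k\}$, the functions $\min\{f_n,\lambda_n\rho\}$ are dominated by $\bar\lambda\rho$. This is integrable there, because $\E[\rho(\xi+k)_+]<\infty$. Their integrals over $\{y>k\}$ are at most $\sup_{\mu'\in\cM}S_{\mu'}(k)$, which tends to zero as $k\to\infty$ because $\cM$ is tight. Therefore $D(\lambda_n,f_n)\to D(\lambda,f)$, and the limit is optimal.
\end{proof}

\begin{remark}
For feasible points of the two programs, the proof gives $D\le L\le B$. They are both optimal exactly when both inequalities are equalities, that is, when:
\begin{enumerate}[label=(\alph*)]
\item $T_f=S_\mu$ $\nu$-a.e., and $\int f\dd y=1$ a.s. on $\{\delta>0\}$;
\item $\mu$ maximizes $\int S_\mu\dd\nu$ over $\cM$, and $\lambda(C(\nu,\delta)-x_0)=0$;
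\item for a.e. $(\omega,y)$ with $y>-\xi$, $f(y)$ is a subgradient of $\lambda\varphi$ on $(-\infty,1]$ at $S_\nu(y)-\delta$.
\end{enumerate}
\end{remark}

\end{document}
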